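\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{\textbf{False minima of the density power divergence in correctly
specified polytomous logistic regression}}
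\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum density power divergence estimators for polytomous logistic regression
are computed from estimating equations or by local search. We show that their
consistency cannot be extended to all local minimizers, even for clean data.
Suppose that the true logits depend on one covariate, that at least three
categories are the most probable one somewhere, and that three categories never
tie for that place. Fix \emph{any} covariate density satisfying a mild
regularity condition, any tuning parameter $0<\lambda\le1$, and at least 17
categories (nine if $\lambda=0.2,0.4,\dots,1$). For every sufficiently strong
signal, the population objective has a false local minimum, separated from the
truth by a barrier that does not vanish as the signal grows. If each of the $D$
categories is the most probable one somewhere, there are at least
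$D^{(1-o(1))D}$ false minima. With enough categories, the same holds for every
$\lambda>0$ and for a class of bounded separable Bregman divergences. For
standard normal covariates and suitable true coefficients, three categories
suffice for every $\lambda>0$. With two categories there is no false minimum.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large surveys often record an unordered categorical response, such as an
occupation or a diagnosis, and relate it to covariates through the polytomous
logistic regression (PLR) model. Misclassified responses can distort the
likelihood fit, and several robust alternatives are available. Castilla et al.\
(2018) used the density power divergence (DPD) of Basu et al.\ (1998), and
Castilla et al.\ (2019) extended that method to stratified cluster samples.
Other proposals are due to Castilla and Chocano (2021), Miron et al.\ (2022) and
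Castilla (2024).

The estimator of Castilla et al.\ (2019) is defined as a global minimizer. It is
obtained from estimating equations, however, and their simulations use a local
optimizer. For the quasi-likelihood this distinction is harmless, by concavity.
For the DPD one would like the consistency theorem to cover every root, or at
least every local minimizer; see Small et al.\ (2000) for the general problem of
multiple roots.

The binary case gives reason for hope. The closest earlier result is that of Mei
et al.\ (2018), who studied the squared loss, which is the DPD with tuning
parameter $\lambda=1$. For a correctly specified binary regression with
sub-Gaussian covariates and a large sample, they showed that the empirical risk
has, with high probability, a single local minimum in a given ball around the
origin that contains the truth well inside. Auer et al.\ (1996) obtained
exponentially many local minima for this loss, but on specially constructed data
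that the model does not fit. False population minima under correct specification
are known for models with hidden components, such as normal mixtures (Jin et
al., 2016) and two-layer networks (Safran and Shamir, 2018). The PLR model has
no hidden components, and we know of no published result of this kind for it.

We prove that the extension fails, and that an unfavourable covariate
distribution is not needed for the failure. Our main theorem starts from an
arbitrary regular covariate density and an essentially arbitrary direction of
true coefficients on one covariate, with at least three categories being the
most probable one somewhere. If there are enough categories and the signal is
strong enough, false minima exist. Their number can be factorial, up to
lower-order terms in the exponent, and they can fit worse than a model without
covariates.

The cause is that, where the fit gives almost no probability to the true
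category, the DPD rewards spreading probability over the wrong ones. A group of
categories can therefore be held in a region where none of them occurs. We
establish this by expanding the objective to two orders in the signal strength
and locating minimizers of the limit. That strategy is borrowed from the theory
of singular perturbations (Kohn and Sternberg, 1989; Anzellotti and Baldo,
1993), but the proofs here are self-contained.

Section \ref{sec:obj} describes the objective function. Section \ref{sec:main}
contains the main theorem. Section \ref{sec:normal} gives a second construction,
for normal covariates and as few as three categories. Section \ref{sec:sample}
draws the consequences for survey samples and Wald-type tests. An example
follows in Section \ref{sec:ex} and some closing remarks in Section
\ref{sec:con}. All proofs are in Appendix \ref{app}.

\section{The Quasi Weighted DPD Objective}\label{sec:obj}

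The response has $D=d+1$ categories. For a covariate vector $\bx\in\R^{k+1}$
with first entry 1, the PLR model is
\[
\pi_j(\bx;\bb)=\frac{e^{\eta_j}}{\sum_{l=1}^De^{\eta_l}},\qquad
\eta_j=\bx^T\bb_j,\qquad \bb_D=\boldsymbol 0 .
\]
We often specify $\bb\in\R^{d(k+1)}$ by giving the logits $\eta_j$ up to a
common affine function of the covariates. The true parameter is $\bb_0$. We
write $\bq(\bx)=\bp(\bx;\bb_0)$, $\sigma(s)=1/(1+e^{-s})$, and $\be_j$ for the
$j$th unit vector of $\R^D$.

We treat the DPD together with other separable Bregman scores (Gneiting and
Raftery, 2007). Each is determined by a weight function $f$.
\begin{description}
\item[(A1)] The function $f:[0,1]\to[0,\infty)$ is continuous and strictly
increasing, and $f(p)\le Cp^\kappa$ for some $C<\infty$ and $\kappa\in(0,1]$.
\end{description}
The loss for a response in category $j$ is
\begin{equation}\label{eq:loss}
\ell_j(\bp)=\sum_{l=1}^DF(\pi_l)-G(\pi_j),\qquad
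F(p)=\int_0^pf(u)\,du,\quad G(p)=\int_0^p\frac{f(u)}u\,du .
\end{equation}
It is bounded and $\kappa$-H\"older on the closed simplex, and $F$ is strictly
convex. Its negative gradient in the logits is
\begin{equation}\label{eq:grad}
f(\pi_j)(\be_j-\bp)-\sum_l\pi_lf(\pi_l)(\be_l-\bp),
\end{equation}
so $f$ is the factor by which the likelihood score of an improbable response is
downweighted. The DPD with tuning parameter $\lambda>0$ has
\[
f(p)=(1+\lambda)p^\lambda,\qquad F(p)=p^{1+\lambda},\qquad
G(p)=(1+1/\lambda)p^\lambda .
\]

Cluster $i$ of stratum $h$ has covariates $\bx_{hi}$, size $m_{hi}$, sampling
weight $w_{hi}$ and category counts $\widehat Y_{hij}$. There are $n$ clusters
in all. The sample and population objectives are
\[
\widehat R_n(\bb)=\frac{\sum_{h,i}w_{hi}\sum_j\widehat Y_{hij}\,
\ell_j(\bp(\bx_{hi};\bb))}{\sum_{h,i}w_{hi}m_{hi}},\qquad
R(\bb)=\E\sum_jq_j(\bx)\,\ell_j(\bp(\bx;\bb)).
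\]
For the DPD, $\widehat R_n$ is the quasi weighted objective of Castilla et al.\
(2019), divided by a constant. Since
\begin{equation}\label{eq:proper}
\sum_jq_j\{\ell_j(\bp)-\ell_j(\bq)\}
=\sum_j\int_{q_j}^{\pi_j}(u-q_j)\frac{f(u)}u\,du>0\qquad\text{for }\bp\ne\bq,
\end{equation}
$\bb_0$ is the only global minimizer of $R$ when the covariates have a density.

\begin{definition}
A \emph{trap} is a compact set $K\subset\R^{d(k+1)}$ such that
$\min_KR<\min_{\partial K}R$. It is \emph{false} if $\bb_0\notin K$.
\end{definition}

A trap has a local minimizer of $R$ in its interior, and it remains a trap under
uniformly small changes of $R$. The next elementary observation gives two cases
without false traps. Part (a) uses the same monotonicity argument as Mei et al.\
(2018). The loss in part (b) is the R\'enyi pseudodistance loss of Castilla
(2024).

\begin{proposition}\label{prop:none}
Let the covariates have a density and a finite mean. Then $\bb_0$ is the only
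stationary point of $R$ in each of the following cases:
\begin{description}
\item[a)] $D=2$ and (A1) holds;
\item[b)] $D$ is arbitrary and \eqref{eq:loss} is replaced by
$\ell_j(\bp)=-\pi_j^\lambda/(\sum_l\pi_l^{1+\lambda})^{\lambda/(1+\lambda)}$,
with $\lambda>0$.
\end{description}
\end{proposition}

Thus neither boundedness nor nonconvexity of the loss explains what follows.

\section{False Minima for Every Regular Design}\label{sec:main}

Write $\bx=(1,t,\bz^T)^T$ with $t\in\R$ and $\bz\in\R^{k-1}$. If $k=1$, then
$\bz$ and all integrals over it are omitted. The true logits are
\begin{equation}\label{eq:truth}
\tau L_1(t),\dots,\tau L_D(t),
\end{equation}
where the $L_j$ are fixed affine functions and $\tau>0$ is the signal strength.
We write $R_\tau$ for the population objective and make two assumptions.
\begin{description}
\item[(A2)] After relabelling, there are $S\ge3$ and $t_1<\dots<t_{S-1}$ with
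the following property. On $I_r=(t_{r-1},t_r)$, where $t_0=-\infty$ and
$t_S=\infty$, the maximum of the $L_j(t)$ is attained only by $j=r$. At $t_r$ it
is attained only by $j=r$ and $j=r+1$.
\item[(A3)] The covariates have a density $p(t,\bz)\le\bar p(\bz)$, where
$\int(1+|\bz|)\bar p(\bz)\,d\bz<\infty$. For $r=1,\dots,S-1$, the function
$p(\cdot,\bz)$ is continuous at $t_r$ for almost every $\bz$, and
$\int p(t_r,\bz)\,d\bz>0$.
\end{description}
We call the categories $1,\dots,S$ \emph{modal}. For $k=1$, (A2) holds for
almost every choice of lines that has at least three modal categories.
Assumption (A3) holds for every nondegenerate normal distribution. It also holds
for the uniform distribution on a box whose $t$-range has the $t_r$ in its
interior.

\subsection{The number of categories needed}

Suppose that a fit gives probability $1-y$ to one category and divides $y$
equally among $N\ge2$ others. The loss is $A_N(y)$ if the response is the single
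category, and $B_N(y)$ if it is none of these $N+1$ categories, where
\[
B_N(y)=F(1-y)+NF(y/N),\qquad A_N(y)=B_N(y)-G(1-y).
\]
Define
\begin{equation}\label{eq:Gamma}
\Gamma_N(w)=\int_{-\infty}^w\{A_N(\sigma(s))-A_N(0)\}\,ds
+\int_w^\infty\{B_N(\sigma(s))-B_N(1)\}\,ds .
\end{equation}
This is the cost of passing gradually from $y=0$ to $y=1$ when the response
changes abruptly at $w$, measured against an abrupt passage at $w$. Let $N_0$ be
the least integer $N_0\ge2$ such that $\inf_w\Gamma_N(w)>0$ for every
$N\ge N_0$.

\begin{lemma}\label{lem:N0}
Under (A1), $N_0$ is finite. For the DPD, $N_0\le8$ for every $\lambda\in(0,1]$,
and $N_0\le4$ for $\lambda\in\{0.2,0.4,0.6,0.8,1\}$.
\end{lemma}

These five values are the positive DPD tuning parameters used by Castilla et
al.\ (2019).

\subsection{The false minima}

\begin{definition}
An \emph{arrangement} consists of two choices.
\begin{description}
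\item[a)] A proper subset of the modal categories, called \emph{anchors}. The
maximal runs of consecutive modal categories that are not anchors are called
\emph{blocks}.
\item[b)] A partition of all the non-anchor categories into \emph{teams}, one
for each block. Every team has at least $N_0$ members and is disjoint from its
own block.
\end{description}
The arrangement divides the $t$-axis into \emph{cells}, each with a \emph{group}
of categories. An anchor $r$ gives the cell $I_r$, with group $\{r\}$. A block
gives the interval spanned by its $I_r$, and the group of that cell is the team
of the block.
\end{definition}

\begin{theorem}\label{th:main}
Assume \eqref{eq:truth} and (A1)--(A3), and fix an arrangement. There are
$\tau_0<\infty$ and $\delta>0$ such that $R_\tau$ has a false trap $K_\tau$ for
every $\tau\ge\tau_0$. Any minimizers $\bb_\tau$ of $R_\tau$ over $K_\tau$ have
the following properties.
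\begin{description}
\item[a)] For almost every $\bx$, the vector $\bp(\bx;\bb_\tau)$ converges, as
$\tau\to\infty$, to the uniform distribution on the group of the cell containing
$t$.
\item[b)] Every continuous path from $\bb_\tau$ to $\bb_0$ contains a point
$\bb$ with $R_\tau(\bb)\ge R_\tau(\bb_\tau)+\delta$.
\end{description}
The traps of different arrangements are disjoint for all large $\tau$.
\end{theorem}

The constants $\tau_0$ and $\delta$ depend on $f$, the lines, the density and
the arrangement, but $\delta$ does not depend on $\tau$. By (a), outside the
anchor intervals the fitted probability of the observed response tends to zero,
although its true probability tends to one.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:truth} and (A1)--(A3), and let $D\ge2N_0+1$. The following hold
for all sufficiently large $\tau$.
\begin{description}
\item[a)] There is a false trap whose only anchor is $r=\lceil S/2\rceil$. If
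$r$ is taken as the reference category, then throughout this trap the
coefficient of $t$ has the wrong sign for every other modal category.
\item[b)] If $S=D$, $N\ge N_0$ and $b=\lfloor(D+1)/(N+1)\rfloor\ge2$, there are
at least $(b!/3)^N$ disjoint false traps. For $N=\lceil\log D\rceil$ this bound
is $D^{(1-o(1))D}$ as $D\to\infty$.
\end{description}
\end{corollary}

Since the loss is bounded, $R$ depends continuously on $\bb_0$, uniformly in
$\bb$. The traps therefore persist on an open set of true parameters, in which
the coefficients of $\bz$ need not vanish. Also, fixed covariate weights, such
as those used against leverage points, only change the density $p$. Theorem
\ref{th:main} still applies whenever the reweighted density satisfies (A3).

\section{Three or More Categories with Normal Covariates}\label{sec:normal}

The simulations of Castilla et al.\ (2019) use three categories and standard
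normal covariates. That is too few categories for Theorem \ref{th:main}. A
different construction, in which the non-reference categories are rare, covers
this design.

\begin{theorem}\label{th:normal}
Consider the DPD with any $\lambda>0$. Let $\bx=(1,\bX^T)^T$ with
$\bX\sim\mathcal N(\boldsymbol 0,\boldsymbol I_k)$. Let $d\ge2$, let
$\ba_1,\dots,\ba_d$ be distinct unit vectors in $\R^k$, and let the true logits
relative to category $D$ be
\[
2\tau(\ba_j^T\bX-\tau),\qquad j=1,\dots,d.
\]
For all sufficiently large $\tau$, the population objective has $d!$ disjoint
traps, one for each permutation $\varpi$ of $\{1,\dots,d\}$. In the trap of
$\varpi$, the slope vector of category $\varpi(j)$ makes an angle $O(1/\tau)$
with $\ba_j$. This trap is false whenever $\varpi$ is not the identity.
\end{theorem}

With $k=1$, $\ba_1=1$ and $\ba_2=-1$, we obtain a three-category model with one
normal covariate and a local minimum at which both slopes have the wrong sign.
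Together with Proposition \ref{prop:none}, the theorem settles the standard
normal design with $k\ge2$. For each $\lambda>0$, some true parameter has a
false trap if and only if $D\ge3$.

\section{Estimating Equations and Wald-type Tests}\label{sec:sample}

To test $\boldsymbol M^T\bb=\boldsymbol l$, Castilla et al.\ (2019) use
\[
W_n(\bb)=n(\boldsymbol M^T\bb-\boldsymbol l)^T
\bigl(\boldsymbol M^T\boldsymbol\Psi_n^{-1}\widehat{\boldsymbol\Omega}_n
\boldsymbol\Psi_n^{-1}\boldsymbol M\bigr)^{-1}
(\boldsymbol M^T\bb-\boldsymbol l),
\]
evaluated at the estimate. To define the matrices, put
$\bp_{hi}=\bp(\bx_{hi};\bb)$ and let $\boldsymbol\Delta^*_{hi}$ consist of the
first $d$ rows of $\mathrm{diag}(\bp_{hi})-\bp_{hi}\bp_{hi}^T$. Then
\begin{align*}
\boldsymbol\Psi_n&=\frac1n\sum_{h,i}w_{hi}m_{hi}\boldsymbol\Delta^*_{hi}
\mathrm{diag}^{\lambda-1}(\bp_{hi})\boldsymbol\Delta^{*T}_{hi}
\otimes\bx_{hi}\bx_{hi}^T,\qquad
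\widehat{\boldsymbol\Omega}_n=\frac1n\sum_{h,i}\boldsymbol U_{hi}\boldsymbol U_{hi}^T,\\
\boldsymbol U_{hi}&=w_{hi}\boldsymbol\Delta^*_{hi}
\mathrm{diag}^{\lambda-1}(\bp_{hi})
(\widehat{\boldsymbol Y}_{hi}-m_{hi}\bp_{hi})\otimes\bx_{hi}.
\end{align*}
For the DPD, the equation $\nabla\widehat R_n=\boldsymbol 0$ is their estimating
equation $\sum_{h,i}\boldsymbol U_{hi}=\boldsymbol 0$.

\begin{theorem}\label{th:sample}
Assume (A1), and let $K$ be a false trap of $R$. Suppose that the clusters are
independent, that each $\bx_{hi}$ is distributed as $\bx$, and that
$\E[\widehat{\boldsymbol Y}_{hi}\mid\bx_{hi}]=m_{hi}\bq(\bx_{hi})$. Suppose also
that the sizes and weights are nonrandom, with $w_{hi}m_{hi}$ bounded away from
$0$ and $\infty$. Dependence within clusters is arbitrary.
\begin{description}
\item[a)] With probability tending to one as $n\to\infty$, $\widehat R_n$ has a
local minimizer $\widetilde\bb_n$ in the interior of $K$. It solves the
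estimating equation and stays a fixed distance away from $\bb_0$.
\item[b)] For the DPD, suppose in addition that the covariates have a density
and finite second moments. If the hypothesis $\boldsymbol M^T\bb=\boldsymbol l$
holds at $\bb_0$ but nowhere in $K$, there is $c>0$ such that, with probability
tending to one, $W_n(\widetilde\bb_n)\ge cn$ whenever the statistic is defined.
\end{description}
\end{theorem}

Part (b) applies, for example, to the true value of any coefficient whose sign
is reversed in Corollary \ref{cor:main}(a).

\section{Illustrative Example: Nine Balanced Categories}\label{sec:ex}

Let $t\sim\mathcal N(0,1)$ be the only covariate, and let $t_r$ be its $r/9$
quantile. Take nine categories with
\[
\log\{q_{r+1}(t)/q_r(t)\}=\tau(t-t_r),\qquad r=1,\dots,8 .
\]
The marginal probability of each category tends to $1/9$ as $\tau\to\infty$.
Take $\lambda=1$, so that $1+\ell_j(\bp)=|\be_j-\bp|^2$ is the Brier score.
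Formula \eqref{eq:GammaDPD} in the Appendix gives
\[
\Gamma_4(w)=2\log(1+e^w)-\tfrac34w-\tfrac54,\qquad \min\Gamma_4=0.073\ldots>0 .
\]
Let category 5 be the only anchor. For large $\tau$, Theorem \ref{th:main} gives
a local minimum that predicts category 5 correctly on $(t_4,t_5)$. For $t<t_4$,
where the responses lie in categories 1--4, it spreads its probability over
categories 6--9. For $t>t_5$ it does the reverse. Table \ref{tab} shows that
this local minimum fits worse than a model that ignores the covariate.

\begin{table}[h]
\centering
\caption{Limits as $\tau\to\infty$ in the nine-category example.}\label{tab}
\begin{tabular}{lcc}
\hline
Parameter & Brier score & Mean fitted probability of the response\\
\hline
True value $\bb_0$ & $0$ & $1$\\
$\bb=\boldsymbol 0$ & $8/9$ & $1/9$\\
False minimum $\bb_\tau$ & $10/9$ & $1/9$\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:con}

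A general consistency theorem for the minimum quasi weighted DPD estimator has
to single out the global minimizer or a root with a consistent starting value.
Checking that a solution is a local minimum does not suffice. Under the
conditions of Theorem \ref{th:main} and with enough categories, this remains so
for every regular design and every weight function in (A1). The R\'enyi loss in
Proposition \ref{prop:none}, which is not of the form \eqref{eq:loss}, avoids
the problem at the population level.

Our results do not contradict the consistency of the global minimizer, and they
do not say how often a given algorithm reaches a false minimum. The required
signal strength is not explicit. We do not know the least number of categories
for which false traps occur under every design satisfying (A3).

\appendix
\section{Appendix}\label{app}

The letters $c$ and $C$ denote positive constants that may change from line to
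line.

\subsection*{Proof of Proposition \ref{prop:none}}

The gradients in the logits are bounded, so we may differentiate under the
expectation. It suffices to show that $(\bb-\bb_0)^T\nabla R(\bb)>0$ for
$\bb\ne\bb_0$. For such $\bb$ we have $\bp\ne\bq$ almost surely.

In case (a), write $y=\pi_1$. The derivative of $\sum_jq_j\ell_j$ in $\eta_1$ is
$(y-q_1)\{(1-y)f(y)+yf(1-y)\}$, which has the sign of $\bx^T(\bb-\bb_0)$.

In case (b), define probability vectors by
$\tilde\pi_j\propto\pi_j^{1+\lambda}$ and $\tilde q_j\propto q_j\pi_j^\lambda$.
Then $\ell_j=-\tilde\pi_j^{\lambda/(1+\lambda)}$, so the gradient of
$\sum_jq_j\ell_j$ in $\bet$ is a positive multiple of $\tilde\bp-\tilde\bq$. The
difference between the fitted and the true logit of category $j$ is
$\log(\tilde\pi_j/\tilde q_j)$ plus a constant. The required inner product is
thus a positive multiple of
$\sum_j(\tilde\pi_j-\tilde q_j)\log(\tilde\pi_j/\tilde q_j)>0$. \qed

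\subsection*{Proof of Lemma \ref{lem:N0}}

The integrals in \eqref{eq:Gamma} converge because $A_N$ and $B_N$ are H\"older.
Differentiation gives
\begin{equation}\label{eq:Gprime}
\Gamma_N'(w)=G(1)-F(1)+NF(1/N)-G(\sigma(-w)).
\end{equation}
This increases strictly from $NF(1/N)-F(1)<0$ to $G(1)-F(1)+NF(1/N)>0$. Hence
$\Gamma_N$ has a unique minimizer $w_N$. Since $NF(1/N)\le f(1/N)\to0$ and
$0<G(1)-F(1)<G(1)$, the sequence $w_N$ has a finite limit $w_\infty$. Moreover,
\begin{align}
A_N(y)-A_N(0)&=NF(y/N)+\int_{1-y}^1f(u)\frac{1-u}u\,du\ \ge0,\label{eq:A}\\
B_N(y)-B_N(1)&\ge F(1-y)-(1-y)f(1/N).\notag
\end{align}
It follows that
$\liminf_N\Gamma_N(w_N)\ge\int_{w_\infty}^\infty F(\sigma(-s))\,ds>0$, so $N_0$
is finite.

For the DPD put $\rho=N^{-\lambda}$, so that
$B_N(y)=(1-y)^{1+\lambda}+\rho y^{1+\lambda}$. We claim that
\begin{equation}\label{eq:GammaDPD}
\Gamma_N(w)=\frac{1+\lambda}\lambda\int_{-\infty}^w\{1-\sigma(-s)^\lambda\}\,ds
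-(1-\rho)w-(1+\rho)c_\lambda,
\end{equation}
where
\[
c_\lambda=\int_0^1\frac{1-y^\lambda}{1-y}\,dy
=\sum_{i\ge1}\frac\lambda{i(i+\lambda)} .
\]
The first term of \eqref{eq:GammaDPD} is the contribution of $G$. The rest of
\eqref{eq:Gamma} has derivative $B_N(1)-B_N(0)=\rho-1$. Because
$\int\{\sigma(s)-1_{s>0}\}\,ds=0$, its value at $w=0$ is
\[
\int_0^1\frac{B_N(y)-(1-y)-\rho y}{y(1-y)}\,dy=-(1+\rho)c_\lambda .
\]
This proves the claim.

Regard $\rho\in[0,1)$ as a free parameter. The infimum of \eqref{eq:GammaDPD}
over $w$ is concave in $\rho$. It is nonnegative at $\rho=0$, where both
integrands in \eqref{eq:Gamma} are nonnegative. So if it is positive at some
$\rho_0$, it is positive on $(0,\rho_0]$.

Now let $\lambda\le1$. The map $(a_i)\mapsto(\sum_i1/a_i)^{-1}$ is concave on
positive sequences, so $\lambda/c_\lambda$ is concave in $\lambda$. It tends to
$6/\pi^2>3/5$ as $\lambda\to0$ and equals 1 at $\lambda=1$. Therefore
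$c_\lambda\le5\lambda/(3+2\lambda)$. Also $1-u^\lambda\ge\lambda(1-u)$ on
$[0,1]$, so the first term of \eqref{eq:GammaDPD} is at least
$(1+\lambda)\log(1+e^w)$. Minimizing over $w$, and writing
$\Ent(a)=-a\log a-(1-a)\log(1-a)$, we find that the infimum is at least
\begin{equation}\label{eq:lower}
(1+\lambda)\,\Ent\Bigl(\frac{1-\rho}{1+\lambda}\Bigr)
-\frac{5\lambda(1+\rho)}{3+2\lambda}.
\end{equation}
At $\rho=4^{-\lambda}$ and $\lambda=0.2,0.4,0.6,0.8,1$, this exceeds
$0.08,\,0.03,\,0.01,\,0.03,\,0.07$, respectively. Thus $N_0\le4$ for these
values.

For general $\lambda\in(0,1]$ take $\rho_0=(3-\lambda)/(3+5\lambda)$. The
derivative of $-\log\rho_0$ in $\lambda$ is $18/(9+12\lambda-5\lambda^2)\le2$,
so $\rho_0\ge e^{-2\lambda}\ge8^{-\lambda}$. Put
\[
a=\frac{1-\rho_0}{1+\lambda}=\frac{6\lambda}{3+8\lambda+5\lambda^2}.
\]
Then $a\le2/5$, because $5\lambda^2-7\lambda+3>0$. At $\rho_0$, expression
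\eqref{eq:lower} equals $(1-\rho_0)\{\Ent(a)/a-5/3\}$. The ratio $\Ent(a)/a$ is
decreasing and exceeds $1.68$ at $a=2/5$. Hence \eqref{eq:lower} is positive and
$N_0\le8$. \qed

\subsection*{Proof of Theorem \ref{th:main}}

We introduce coordinates adapted to the arrangement, solve the limiting problem
at one cell boundary, and then expand the objective.

\medskip\noindent\emph{Coordinates.}
Number the cells $J_0,\dots,J_P$ from left to right. Let
$\mathcal C_0,\dots,\mathcal C_P$ be their groups, which partition
$\{1,\dots,D\}$, and let $u_g$ be the common endpoint of $J_{g-1}$ and $J_g$.
Write the fitted logits as
\[
\eta_j=E_g-\log|\mathcal C_g|+v_j\quad(j\in\mathcal C_g),\qquad
\sum_{j\in\mathcal C_g}v_j=0,
\]
where $E_g$ and $v_j$ are affine in $(t,\bz)$. Let $\mathcal O$ be the open set
of $\bb$ for which every $E_g-E_{g-1}$ has a positive coefficient of $t$. On
$\mathcal O$ we can write
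\begin{equation}\label{eq:coord}
E_g-E_{g-1}=\frac{t-u_g-\mu_g(\bz)}{\omega_g},\qquad g=1,\dots,P,
\end{equation}
with $\omega_g>0$ and $\mu_g$ affine. Thus $\omega_g$ is the width of the fitted
transition and $\mu_g$ is its displacement. Let $\bv$ collect the coefficients
of the $v_j$. Let $\bxi$ collect the $\omega_g$ and the coefficients of the
$\mu_g$. The map $\bb\mapsto(\bv,\bxi)$ is a homeomorphism of $\mathcal O$ onto
the set where all $\omega_g>0$.

Let $r(t)=r$ for $t\in I_r$, and let $R_\infty$ be the objective with $\bq$
replaced by $\be_{r(t)}$. For $t\in J_g$, let $\bp^\circ(\bx;\bv)$ be the fitted
distribution conditioned on $\mathcal C_g$. Its entries on $\mathcal C_g$ are
proportional to $e^{v_j}$. Put
\[
R^\circ(\bv)=\E\,\ell_{r(t)}(\bp^\circ(\bx;\bv)).
\]
The integrand is constant on an anchor cell. On a block cell it is
$\sum_{j\in\mathcal C_g}F(\pi_j^\circ)$, because $r(t)\notin\mathcal C_g$. By
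strict convexity of $F$, this sum is smallest exactly when all its $v_j$ vanish
at $\bx$. Every cell has positive probability by (A3), and a nonzero affine
function vanishes only on a null set. Hence
\begin{equation}\label{eq:macro}
R^\circ\text{ is continuous and has the unique minimizer }\bv=\boldsymbol 0 .
\end{equation}

\medskip\noindent\emph{One boundary.}
Fix $g$, and let $u_g=t_r$. Consider the fit that spreads mass $1-y$ uniformly
over $\mathcal C_{g-1}$ and mass $y$ uniformly over $\mathcal C_g$. Let $A(y)$
and $B(y)$ be its losses for the responses $r$ and $r+1$. Two blocks are never
adjacent, so there are three cases:
\begin{itemize}
\item an anchor followed by a block, where $(A,B)=(A_N,B_N)$ with $N\ge N_0$;
\item a block followed by an anchor, which is the mirror image of the first
case;
\item two anchors, where $A(y)=F(y)+F(1-y)-G(1-y)$ and $B(y)=A(1-y)$.
\end{itemize}
Let $V_q(y)=(1-q)A(y)+qB(y)$, and let $b_g>0$ be the slope of $L_{r+1}-L_r$. For
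$\theta\in\{0,1\}$, $\omega\ge0$ and $\mu\in\R$, define
\[
\Phi_{g,\theta}(\omega,\mu)=\int_\R\Bigl\{V_{\sigma(b_gs/\theta)}
\Bigl(\sigma\Bigl(\frac{s-\mu}\omega\Bigr)\Bigr)
-A(0)1_{s<0}-B(1)1_{s>0}\Bigr\}\,ds ,
\]
with the convention $\sigma(s/0)=1_{s>0}$. By dominated convergence,
$\Phi_{g,\theta}$ is continuous on $[0,\infty)\times\R$.

\begin{lemma}\label{lem:layer}
There is $c_0>0$ such that
$\Phi_{g,\theta}(\omega,\mu)\ge c_0(\omega+|\mu|)$. The function $\Phi_{g,1}$
has a unique minimizer $(\omega_g^*,\mu_g^*)$, and $\omega_g^*>0$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat the first and third cases. Define $\Gamma$ by
\eqref{eq:Gamma} with $(A,B)$ in place of $(A_N,B_N)$. In the first case
$\inf\Gamma>0$ because $N\ge N_0$, and $\Gamma'$ is given by \eqref{eq:Gprime}.
In the third case both integrands are positive by \eqref{eq:proper}, and
$\Gamma'(w)=G(\sigma(w))-G(\sigma(-w))$. In either case $\Gamma$ is positive and
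strictly convex, with a negative limiting slope at $-\infty$ and a positive one
at $+\infty$. Thus $\Gamma(w)\ge c_0(1+|w|)$ for some $c_0>0$.

Let $Z$ have distribution function $\sigma(b_gs)$. For $s\neq0$ we have
$\sigma(b_gs/\theta)=\Pr(\theta Z<s)$, and $V_q$ is affine in $q$. Fubini's
theorem gives, for $\omega>0$,
\begin{equation}\label{eq:persp}
\Phi_{g,\theta}(\omega,\mu)
=\E\Bigl[\omega\,\Gamma\Bigl(\frac{\theta Z-\mu}\omega\Bigr)
+\theta Z\{A(0)-B(1)\}\Bigr]
=\E\Bigl[\omega\,\Gamma\Bigl(\frac{\theta Z-\mu}\omega\Bigr)\Bigr],
\end{equation}
since $\E Z=0$. The lower bound follows from $\E|\theta Z-\mu|\ge|\mu|$, and it
extends to $\omega=0$ by continuity. In particular $\Phi_{g,1}$ attains its
minimum.

Suppose that $(0,\mu)$ is a minimizer, and put $q=\sigma(b_g\mu)$. Then
$0=\partial_\mu\Phi_{g,1}(0,\mu)=V_q(0)-V_q(1)$. In the first and third cases,
respectively,
\[
V_q'(y)=f(1-y)\Bigl\{\frac{f(y/N)}{f(1-y)}+\frac{1-q}{1-y}-1\Bigr\},\qquad
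V_q'(y)=(y-q)\Bigl\{\frac{f(y)}y+\frac{f(1-y)}{1-y}\Bigr\}.
\]
The first expression in braces is strictly increasing. So in both cases $V_q'$
has at most one zero and can only change sign from negative to positive.
Therefore $V_q(y)<V_q(0)=V_q(1)$ for $0<y<1$. Substituting $s=\mu+\omega s'$ and
using dominated convergence, we obtain
\[
\lim_{\omega\downarrow0}\frac{\Phi_{g,1}(\omega,\mu)-\Phi_{g,1}(0,\mu)}\omega
=\int_\R\{V_q(\sigma(s'))-V_q(0)\}\,ds'<0 ,
\]
a contradiction. Hence every minimizer has $\omega>0$.

Finally, $(\omega,\mu)\mapsto\omega\Gamma((Z-\mu)/\omega)$ is convex. The
convexity inequality between two distinct points is strict unless they give the
same ratio $(Z-\mu)/\omega$, which happens for at most one value of $Z$. By
\eqref{eq:persp}, $\Phi_{g,1}$ is strictly convex on $\omega>0$, and the
minimizer is unique.
\end{proof}

\noindent\emph{The expansion.}
For $\bxi$ with all $\omega_g\ge0$, put
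\[
\Lambda_\theta(\bxi)=\sum_{g=1}^P\int
\Phi_{g,\theta}(\omega_g,\mu_g(\bz))\,p(u_g,\bz)\,d\bz .
\]
By Lemma \ref{lem:layer} and (A3), $\Lambda_0(\bxi)>0$ for
$\bxi\ne\boldsymbol 0$. For the same reason, $\Lambda_1$ has the unique
minimizer $\bxi^*$ given by $\omega_g=\omega_g^*$ and $\mu_g\equiv\mu_g^*$.

\begin{lemma}\label{lem:exp}
Let $\varepsilon\to0$ along a sequence. Either let $\tau=1/\varepsilon$ and
$\theta=1$, or let $\tau=\infty$ and $\theta=0$. Let
$(\bv_\varepsilon,\bxi_\varepsilon)$ be points of $\mathcal O$ with
$|\bv_\varepsilon|\le1$ and $|\bxi_\varepsilon|=O(\varepsilon)$. Then
\[
\varepsilon^{-1}\{R_\tau(\bv_\varepsilon,\bxi_\varepsilon)
-R^\circ(\bv_\varepsilon)\}
\]
is bounded. If also $\bv_\varepsilon\to\boldsymbol 0$ and
$\bxi_\varepsilon/\varepsilon\to\bxi$, it converges to $\Lambda_\theta(\bxi)$.
\end{lemma}

\begin{proof}
Let $\varrho(t)=\min_{1\le r<S}|t-t_r|$. By (A2),
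$L_{r(t)}(t)-L_j(t)\ge c\min\{1,\varrho(t)\}$ for $j\ne r(t)$. Hence
\[
|\bq-\be_{r(t)}|\le Ce^{-c\varrho(t)/\varepsilon}+Ce^{-c/\varepsilon}.
\]

In \eqref{eq:coord} we have $\omega_g\le C_1\varepsilon$ and
$|\mu_g(\bz)|\le C_1\varepsilon(1+|\bz|)$ for some $C_1$. Let $t\in J_g$ and
$\varrho(t)\ge2C_1\varepsilon(1+|\bz|)$. For every $i$, the numerator of
$E_i-E_{i-1}$ then has the sign of $t-u_i$ and modulus at least $\varrho(t)/2$.
It follows that $E_{g'}-E_g\le-\varrho(t)/(2C_1\varepsilon)$ for all $g'\ne g$.
Also $|v_j|\le C(1+|\bz|+\varrho(t))$. Thus, for small $\varepsilon$, the fitted
mass outside $\mathcal C_g$ is at most
$\exp\{C(1+|\bz|)-c\varrho(t)/\varepsilon\}$. After enlarging $C$, this bound
also holds when $\varrho(t)<2C_1\varepsilon(1+|\bz|)$. Twice that mass is the
$\ell_1$ distance between $\bp$ and $\bp^\circ$.

Put $T=\sum_jq_j\ell_j(\bp)-\ell_{r(t)}(\bp^\circ)$, so that the quantity in the
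lemma is $\varepsilon^{-1}\E T$. Since the loss is bounded and H\"older,
\begin{equation}\label{eq:env}
|T|\le C\min\bigl\{1,e^{C(1+|\bz|)-c\varrho(t)/\varepsilon}\bigr\}
+Ce^{-c/\varepsilon}.
\end{equation}
We have $\int\min\{1,e^{C(1+|\bz|)-c|s|}\}\,ds\le C'(1+|\bz|)$, which is
integrable against $\bar p$. This proves boundedness. It also shows that values
of $t$ outside fixed disjoint neighbourhoods of the $t_r$, of radius at most 1,
contribute $o(\varepsilon)$ to $\E T$. Inside those neighbourhoods the last term
of \eqref{eq:env} is absorbed by the first. There we substitute
$t=t_r+\varepsilon s$ and apply dominated convergence, using
$p(t_r+\varepsilon s,\bz)\to p(t_r,\bz)$. It remains to find the limit of $T$
for almost every $(s,\bz)$.

Suppose that $t_r=u_g$. Then $E_i-E_{i-1}$ tends to $+\infty$ for $i<g$ and to
$-\infty$ for $i>g$, and every $v_j$ tends to 0. In the limit the fit is
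supported on $\mathcal C_{g-1}\cup\mathcal C_g$, is uniform within each of these
groups, and gives mass $\sigma((s-\mu_g(\bz))/\omega_g)$ to $\mathcal C_g$. Here
$\omega_g$ and $\mu_g$ are the components of the limit $\bxi$. The true
distribution concentrates on $\{r,r+1\}$ and gives limiting mass
$\sigma(b_gs/\theta)$ to $r+1$. So $T$ tends to the integrand of
$\Phi_{g,\theta}(\omega_g,\mu_g(\bz))$.

Suppose instead that $t_r$ is interior to a block cell. Then $\bp$ and
$\bp^\circ$ both tend to the uniform distribution on a team that contains
neither $r$ nor $r+1$. These two responses have the same limiting loss, so
$T\to0$.
\end{proof}

\noindent\emph{The trap and part (a).}
Let $r_0=\frac12\min_g\omega_g^*$ and
\[
K_\tau=\{(\bv,\bxi):|\bv|\le1,\ |\tau\bxi-\bxi^*|\le r_0\},
\]
which is a compact subset of $\mathcal O$. Take any sequence $\tau\to\infty$ and
any minimizers $(\bv_\tau,\bxi_\tau)$ of $R_\tau$ over $K_\tau$. Then
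$R_\tau(\bv_\tau,\bxi_\tau)\le R_\tau(\boldsymbol 0,\bxi^*/\tau)$. The first
assertion of Lemma \ref{lem:exp} gives
$R^\circ(\bv_\tau)\le R^\circ(\boldsymbol 0)+O(1/\tau)$, so
$\bv_\tau\to\boldsymbol 0$ by \eqref{eq:macro}. Since
$R^\circ(\bv_\tau)\ge R^\circ(\boldsymbol 0)$, we also have
\[
\tau\{R_\tau(\bv_\tau,\bxi_\tau)-R^\circ(\bv_\tau)\}
\le\tau\{R_\tau(\boldsymbol 0,\bxi^*/\tau)-R^\circ(\boldsymbol 0)\}.
\]
By the second assertion, every limit point $\bxi$ of $\tau\bxi_\tau$ satisfies
$\Lambda_1(\bxi)\le\Lambda_1(\bxi^*)$. Hence $\tau\bxi_\tau\to\bxi^*$.

For large $\tau$, therefore, every minimizer over $K_\tau$ is an interior point,
which means that $K_\tau$ is a trap. Part (a) follows from \eqref{eq:coord} and
$(\bv_\tau,\bxi_\tau)\to\boldsymbol 0$. We have also shown that
$R_\tau(\bb_\tau)\to R^\circ(\boldsymbol 0)$.

Fix $t\in I_r$ and $\bz=\boldsymbol 0$. Uniformly on $K_\tau$, the fitted
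probabilities are bounded away from zero on the group of the cell containing
$t$, and tend to zero off that group. Two different arrangements assign
different groups to some $I_r$, so their traps are eventually disjoint.

\medskip\noindent\emph{Part (b).}
We claim that there are $c_1>0$ and $\delta_0\in(0,\frac12]$ such that
\begin{equation}\label{eq:barrier}
R_\infty(\bv,\bxi)\ge R^\circ(\bv)+c_1|\bxi|
\qquad\text{on }\mathcal O\cap\{|\bv|+|\bxi|\le\delta_0\}.
\end{equation}
Otherwise there is a sequence $(\bv,\bxi)\to\boldsymbol 0$ along which
$\limsup\{R_\infty(\bv,\bxi)-R^\circ(\bv)\}/|\bxi|\le0$ and $\bxi/|\bxi|$
converges. Lemma \ref{lem:exp}, with $\varepsilon=|\bxi|$, then gives a unit
vector at which $\Lambda_0\le0$. This is impossible.

Let $U=\mathcal O\cap\{|\bv|+|\bxi|<\delta_0\}$. The slopes $1/\omega_g$ are
linear in $\bb$ and exceed $1/\delta_0$ on $U$. So the boundary of $U$ in the
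parameter space lies in $\mathcal O$, and $|\bv|+|\bxi|=\delta_0$ there. By
\eqref{eq:macro} and \eqref{eq:barrier}, there is $\delta>0$ with
$R_\infty\ge R^\circ(\boldsymbol 0)+3\delta$ on $\partial U$. The loss is
bounded, so $\sup_{\bb}|R_\tau-R_\infty|\le C\,\E|\bq-\be_{r(t)}|\to0$. For
large $\tau$ it follows that $\bb_\tau\in U$ and that
$R_\tau\ge R_\tau(\bb_\tau)+\delta$ on $\partial U$.

It remains to check that $\bb_0$ lies in neither $U$ nor $K_\tau$. Take a
category $j$ in a block. It belongs to the team of another block, and some
anchor $r$ lies between the two blocks. Suppose that $j<r$; the other case is
symmetric. The true coefficient of $t$ in $\eta_j-\eta_r$ is negative. The group
containing $j$ lies to the right of the anchor, so by \eqref{eq:coord} the
fitted coefficient is at least $\min_g\omega_g^{-1}-|\bv|$. This is positive on
$U$, and on $K_\tau$ for large $\tau$. Hence $K_\tau$ is false, and every path
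from $\bb_\tau$ to $\bb_0$ meets $\partial U$. \qed

\subsection*{Proof of Corollary \ref{cor:main}}

For (a), the blocks are $\{1,\dots,r-1\}$ and $\{r+1,\dots,S\}$. They are
nonempty and their sizes differ by at most one. Put each block into the team of
the other, and distribute the non-modal categories so that the team sizes still
differ by at most one. Each team then has at least
$\lfloor(D-1)/2\rfloor\ge N_0$ members. The statement about signs is the last
paragraph of the preceding proof.

For (b), form $b$ blocks of $N$ consecutive categories, separated by single
anchors, and make all remaining categories anchors. For each $i=1,\dots,N$,
choose a permutation of the blocks without fixed points, and send the $i$th
member of each block to the team of its image. There are at least $b!/3$ such
permutations for each $i$, and different choices give different arrangements.
If $N=\lceil\log D\rceil$, then $Nb\sim D$ and $\log b\sim\log D$, so
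$N\log(b!/3)\sim D\log D$. \qed

\subsection*{Proof of Theorem \ref{th:normal}}

\emph{The limiting problems.}
Put $\nu=\min(1+\lambda,2)$ and
\[
a(y)=y^{1+\lambda}+(1+\lambda)\int_0^yu(1-u)^{\lambda-1}du,\qquad
b(y)=y^{1+\lambda}+(1-y)^{1+\lambda}-1 .
\]
On $[0,1]$ we have $cy^\nu\le a(y)\le Cy^\nu$ and $-\min(1,Cy)\le b(y)\le0$. The
function $b$ vanishes only at 0 and 1.

Let $T=\sum_jq_j\{\ell_j(\bp)-\ell_j(\be_D)\}$, so that $\E T$ differs from $R$
by a constant. Suppose that $\bq$ gives mass $q$ to one non-reference category,
that $\bp$ gives mass $y$ to one non-reference category, and that both give the
rest to $D$. The calculation in \eqref{eq:A} shows that $T=T_1(q,y)$ if the two
categories differ and $T=T_0(q,y)$ if they agree, where
\[
T_1(q,y)=(1-q)a(y)+qb(y),\qquad T_0(q,y)=T_1(q,y)-qG(y).
\]
On $\mathcal D=\R\times(1/\nu,\infty)$ define the finite functions
\[
H_i(\alpha,\gamma)=\int_\R T_i\bigl(\sigma(2s),\sigma(\alpha+\gamma s)\bigr)
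e^{-s}\,ds,\qquad i=0,1 .
\]
By \eqref{eq:proper}, $H_0$ has the unique minimizer $(0,2)$.

We show that the minimizers of $H_1$ form a nonempty compact subset of
$\mathcal D$. A shift of $s$ and the bound $|T_1(q,y)|\le Cy$ give
\[
e^{-\alpha/2}H_1(\alpha,2)=\int T_1(\sigma(2s-\alpha),\sigma(2s))e^{-s}ds
\longrightarrow\int b(\sigma(2s))e^{-s}ds<0\qquad(\alpha\to-\infty).
\]
So $\inf H_1<0$. Take any minimizing sequence $(\alpha_n,\gamma_n)$. Along a
subsequence, $\sigma(\alpha_n+\gamma_ns)$ converges almost everywhere to a
function $y(s)$, and one of two things happens. Either
$(\alpha_n,\gamma_n)\to(\alpha,\gamma)$ with $\alpha\in\R$ and
$1/\nu\le\gamma<\infty$, or $y$ takes only the values 0 and 1.

Since $T_1\ge-q$ and $\sigma(2s)e^{-s}$ is integrable, Fatou's lemma gives
\[
\int T_1(\sigma(2s),y(s))e^{-s}ds\le\inf H_1<0 .
\]
This excludes the second alternative, for which the integrand is nonnegative. It
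also excludes $\gamma=1/\nu$, for which the integral is $+\infty$ because
$a(y(s))\ge ce^s$ for $s<0$. Every minimizing sequence therefore has a
subsequence converging to a minimizer in $\mathcal D$, as required. Fix a
compact rectangle $Q\subset\mathcal D$ whose interior contains all minimizers of
$H_0$ and $H_1$.

\medskip\noindent\emph{The expansion.}
Let $s_j=\tau(\ba_j^T\bX-\tau)$, and let $\bz_j$ be the projection of $\bX$ on
$\ba_j^\perp$. The true logit of category $j$ is $2s_j$. Given $\varpi$,
parametrize the fit linearly and bijectively by
\[
\eta_{\varpi(j)}=\alpha_j+\gamma_js_j+\bze_j^T\bz_j,\qquad\bze_j\perp\ba_j,
\qquad j=1,\dots,d .
\]
Let $K_\tau$ be the set where $(\alpha_j,\gamma_j)\in Q$ and $|\bze_j|\le1$ for
all $j$. If $\phi$ is the standard normal density, then $s_j$ has density
\[
\tau^{-1}\phi(\tau)\,e^{-s-s^2/(2\tau^2)},
\]
and $\bz_j$ is an independent standard normal vector in $\ba_j^\perp$.

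The loss is bounded, and
$0\le\ell_D(\bp)-\ell_D(\be_D)\le C\sum_{j\le d}\pi_j^\nu$. Hence on $K_\tau$,
\[
|T|\le C\sum_{j\le d}(q_j+\pi_j^\nu)\le C\sum_{j\le d}\chi(s_j,\bz_j),\qquad
\chi(s,\bz)=\min\{1,e^{C(1+|\bz|)+\kappa's}\},
\]
where $\kappa'=\min\{2,\nu\min_Q\gamma\}>1$. The integral
$\int\chi(s,\bz)e^{-s}ds$ is at most $Ce^{C|\bz|}$, which has a finite normal
expectation.

Partition $\R^k$ into sets $W_1,\dots,W_d$ according to the first index that
maximizes $\chi(s_j,\bz_j)$. On $W_j$ we have $|T|\le Cd\,\chi(s_j,\bz_j)$. Fix
$(s_j,\bz_j)=(s,\bz)$ and let $\tau\to\infty$. For $l\ne j$,
\[
s_l=-\tau^2(1-\ba_l^T\ba_j)+O(\tau),\qquad|\bz_l|=O(\tau).
\]
So the point eventually lies in $W_j$, and both the true logit of $l$ and the
fitted logit of $\varpi(l)$ tend to $-\infty$. Apply dominated convergence on
each $W_j$. Along any sequence of points of $K_\tau$ whose coordinates converge
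to $(\alpha_j,\gamma_j,\bze_j)_{j\le d}$, we obtain
\begin{equation}\label{eq:limit}
\frac\tau{\phi(\tau)}\,\E T\longrightarrow
\sum_{j=1}^d\E\,H_{i(j)}(\alpha_j+\bze_j^T\bz_j,\gamma_j),
\end{equation}
where $i(j)=0$ if $\varpi(j)=j$ and $i(j)=1$ otherwise.

\medskip\noindent\emph{The traps.}
The right side of \eqref{eq:limit} is at least $\sum_j\min H_{i(j)}$. The sets
of minimizers are bounded, whereas $\bze_j^T\bz_j$ is unbounded unless
$\bze_j=\boldsymbol 0$. So equality holds exactly when, for every $j$,
$\bze_j=\boldsymbol 0$ and $(\alpha_j,\gamma_j)$ minimizes $H_{i(j)}$. Such
points exist, and all of them are interior.

Comparison with one such point in \eqref{eq:limit} shows that, in these
coordinates, every limit point of minimizers of $R$ over $K_\tau$ is of this
form. Hence $K_\tau$ is a trap for large $\tau$. On $K_\tau$ the slope vector of
category $\varpi(j)$ is $\tau\gamma_j\ba_j+\bze_j$, with $\gamma_j>1/\nu$ and
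$|\bze_j|\le1$. This proves the statement about angles. It also shows that the
$d!$ traps are eventually disjoint, and that they exclude $\bb_0$ when $\varpi$
is not the identity. \qed

\subsection*{Proof of Theorem \ref{th:sample}}

For fixed $\bb$, $\widehat R_n(\bb)$ is an average of independent, uniformly
bounded variables with mean $R(\bb)$ and weights $O(1/n)$. It converges to
$R(\bb)$ in probability by Chebyshev's inequality. Put
\[
\psi_\epsilon(\bx)=\max_j\ \sup_{\bb,\bb'\in K,\ |\bb-\bb'|\le\epsilon}
|\ell_j(\bp(\bx;\bb))-\ell_j(\bp(\bx;\bb'))| .
\]
This function is bounded, so its weighted sample average converges to
$\E\psi_\epsilon(\bx)$. That expectation tends to 0 with $\epsilon$. A finite
$\epsilon$-net of $K$ now gives $\sup_K|\widehat R_n-R|\to0$ in probability.
With probability tending to one, the minimum of $\widehat R_n$ over $K$ is
therefore attained in the interior. Since $K$ is compact and excludes $\bb_0$,
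part (a) follows.

For (b), choose $C_2$ such that $\E[\bx\bx^T1_{|\bx|\le C_2}]$ is positive
definite. For $\bb\in K$ and $|\bx_{hi}|\le C_2$, the eigenvalues of
$\boldsymbol\Delta^*_{hi}\mathrm{diag}^{\lambda-1}(\bp_{hi})
\boldsymbol\Delta^{*T}_{hi}$ are bounded away from zero. So, with probability
tending to one, $\boldsymbol\Psi_n\succeq c\boldsymbol I$ throughout $K$. The
vector \eqref{eq:grad} is bounded, which gives
$|\boldsymbol U_{hi}|\le C|\bx_{hi}|$. Hence, with probability tending to one,
$\widehat{\boldsymbol\Omega}_n\preceq C\boldsymbol I$ throughout $K$. On these
events $W_n(\bb)\ge cn|\boldsymbol M^T\bb-\boldsymbol l|^2$ for every $\bb\in K$
at which it is defined. The last factor is bounded away from zero on $K$. \qed

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep1pt}\small
\item Anzellotti, G. and Baldo, S. (1993). Asymptotic development by
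$\Gamma$-convergence. \emph{Applied Mathematics and Optimization}, 27, 105--123.
\item Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local
minima for single neurons. \emph{Advances in Neural Information Processing
Systems}, 8.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85, 549--559.
\item Castilla, E. (2024). A new robust approach for the polytomous logistic
regression model based on R\'enyi's pseudodistances. arXiv:2402.02867.
\item Castilla, E. and Chocano, P. J. (2021). A new robust approach for
multinomial logistic regression with complex design model. arXiv:2102.03073.
\item Castilla, E., Ghosh, A., Mart\'in, N. and Pardo, L. (2018). New robust
statistical procedures for the polytomous logistic regression models.
\emph{Biometrics}, 74, 1282--1291.
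\item Castilla, E., Ghosh, A., Mart\'in, N. and Pardo, L. (2019). Robust
semiparametric inference for polytomous logistic regression with complex survey
design. arXiv:1904.02219.
\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules,
prediction, and estimation. \emph{Journal of the American Statistical
Association}, 102, 359--378.
\item Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I.
(2016). Local maxima in the likelihood of Gaussian mixture models: structural
results and algorithmic consequences. \emph{Advances in Neural Information
Processing Systems}, 29.
\item Kohn, R. V. and Sternberg, P. (1989). Local minimisers and singular
perturbations. \emph{Proceedings of the Royal Society of Edinburgh A}, 111,
69--84.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk
for nonconvex losses. \emph{Annals of Statistics}, 46, 2747--2774.
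\item Miron, J., Poilane, B. and Cantoni, E. (2022). Robust polytomous logistic
regression. \emph{Computational Statistics and Data Analysis}, 176, 107564.
\item Safran, I. and Shamir, O. (2018). Spurious local minima are common in
two-layer ReLU neural networks. \emph{Proceedings of the 35th International
Conference on Machine Learning}.
\item Small, C. G., Wang, J. and Yang, Z. (2000). Eliminating multiple root
problems in estimation. \emph{Statistical Science}, 15, 313--341.
\end{list}

\end{document}
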